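# Limit distribution of the least squares call-option price surface and the efficiency of calendar no-arbitrage constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tuning-free least squares estimator of a call-option price surface that is convex in strike and nondecreasing in maturity. We assume that the true surface is smooth and satisfies the constraints strictly, that the pricing errors are sub-exponential, and that maturities are sampled independently of strikes and errors. The expiry dates form a continuum or a regular grid of size at least of order $n^{2/7}$. At every interior point the estimator then converges at rate $n^{-2/7}$, and its strike derivative at rate $n^{-1/7}$, in distribution and in all moments. The limit is a centered stationary random field. Up to scale it depends only on the standardized spacing of the expiry dates. For every positive spacing, its second moment is strictly smaller than that of the classical limit law of a convex fit to a single expiry. The ratio of the two is unbounded as the spacing shrinks.

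*JEL classification:* C14, C58, G13

*Keywords:* No-arbitrage constraints; Option pricing function; Shape-constrained regression; Limit distribution; Efficiency

## 1. Introduction

Absence of arbitrage forces the forward-normalized price of a European call to be convex in the strike and nondecreasing in maturity. It is common to impose the strike constraints one expiry at a time, as in Aït-Sahalia and Duarte (2003) and Yatchew and Härdle (2006). Fengler and Hin (2015) showed how to impose both families within one quadratic program, through the control net of a tensor-product B-spline.

Their study leaves two questions open. The first concerns the sampling distribution of a surface fitted under several interacting constraints, since they restrict their analysis to consistency in the empirical $L_2$ norm. The second concerns the value of the calendar constraints. Their simulations show sizable gains in mean squared error, but such gains are not automatic: tightening a correct convex constraint can raise the risk of least squares (Al-Ghattas, 2026).

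We answer both questions for the least squares surface. This is the unpenalized member of their family with degree one and knots at all observed strikes and maturities. Our setting is a smooth, strictly arbitrage-free surface, with maturities that are sufficiently dense and independent of strikes and errors. We obtain the limit distribution and the exact asymptotic mean squared error at every interior point. We then prove that, in this limit, the calendar constraints lower the mean squared error at every spacing of the expiry dates.

The closest earlier result is the limit theory for univariate convex regression of Groeneboom et al. (2001a,b). With several covariates, convex least squares has been studied for consistency (Seijo and Sen, 2011) and integrated risk (Wang, 2026; Cheng and Zhang, 2026). Peng (2026) derives sup-norm rates for Lipschitz least squares. Han and Zhang (2020) obtain pointwise limit laws in multiple isotonic regression, but for an explicit block estimator rather than for least squares. We know of no earlier pointwise rate or limit law for the no-arbitrage least squares surface.

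The difficulty is that the estimator has no explicit form, and that its errors are coupled across a growing number of local windows in both directions. We proceed in three steps.

1. Weighted perturbations of the fit give the pointwise rate. They follow the tradition of Dümbgen et al. (2004) and Peng (2026).
2. We shift all maturities forward and backward and compare the three fits. This shows that every local limit is stationary in maturity. Pairing opposite shifts is modelled on the Mermin–Wagner argument as given by Pfister (1981). Cheng and Zhang (2026) also average translated fits, in order to bound an integrated risk.
3. Stationarity leaves only the strike direction, in which two limits can be glued together by convex envelopes. This gives uniqueness.

The efficiency result rests on a dilation argument of the kind used by Derrick (1964).

Section 2 defines the estimator. Section 3 states the limit theory, Section 4 treats efficiency, and Section 5 concludes. All proofs are in the Appendix.

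## 2. The call-option price surface

### 2.1. Model and no-arbitrage conditions

We observe

$$Z_i=z_0(X_i,T_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

Here $Z_i$ is a forward-normalized call price and $X_i\in[\underline x,\bar x]$ is forward moneyness. The maturity $T_i$ is measured on a scale on which the observed range is $[0,1]$.

Call a function *convex–monotone* if it is convex in $x$ and nondecreasing in $t$. Let $\mathcal A$ be the set of convex–monotone functions on $[\underline x,\bar x]\times[0,1]$ with values in $[0,1]$ and $x$-slopes in $[-1,0]$. These are the constraints of Fengler and Hin (2015, Section 3.1); see also Carr and Madan (2005) and Davis and Hobson (2007). The function $-\partial_xz_0$ is the risk-neutral survival function, and $\partial_x^2z_0$ is the state-price density. Derivatives of convex functions are right derivatives.

### 2.2. Definition of the estimator

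The estimator is

$$\hat z\in\operatorname*{argmin}_{z\in\mathcal A}\sum_{i=1}^n\big(Z_i-z(X_i,T_i)\big)^2 .$$

All minimizers agree at the design points. Any jointly measurable choice may be used, for instance the largest minimizer. Bilinear interpolation on a product grid preserves $\mathcal A$. The fitted values are therefore those of the degree-one control-net estimator with knots at the data.

## 3. Large sample properties

### 3.1. Assumptions

**(A1)** The triples $(X_i,T_i,\varepsilon_i)$ are i.i.d., and $T$ is independent of $(X,\varepsilon)$. The variable $X$ has a fixed continuous positive density $p$ on $[\underline x,\bar x]$. Either $T$ is uniform on $[0,1)$, in which case $m_n=\infty$, or it is uniform on $\{0,1/m_n,\dots,1-1/m_n\}$. Moreover, $\delta_n=n^{2/7}/m_n\to\delta\in[0,\infty)$.

**(A2)** The law of $\varepsilon$ given $X$ is fixed, with mean zero and a continuous positive variance $\sigma^2(x)$. For some $c>0$, $\sup_x\mathrm E[e^{c|\varepsilon|}\mid X=x]<\infty$.

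**(A3)** $z_0$ is four times continuously differentiable. On the closed rectangle, $0<z_0<1$, $-1<\partial_xz_0<0$, $\partial_x^2z_0>0$ and $\partial_tz_0>0$.

The class $\mathcal A$ is invariant under increasing changes of the time scale. Hence (A1) also covers any smooth positive density of maturities. We call the points in the support of $T$ *listed* maturities.

### 3.2. The limit field

Fix $\Delta\ge0$. Let $[t]$ be $t$ rounded down to $\Delta\mathbb Z$, with $[t]=t$ if $\Delta=0$. A *step function* is a function of $(x,[t])$. Put $q(x,t)=x^2+[t]$.

Let $W$ be standard white noise on $\mathbb R^2$. We use the version, justified by Lemma A.1, that is linear on compactly supported differences of convex–monotone functions and $L_2$-continuous on bounded families of them.

A random field $u$ on $\mathbb R^2$ is *feasible* if $q+u$ is a convex–monotone step function, right-continuous in $t$, and

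$$\sup_{\zeta_1\in\mathbb R^2}\mathrm E\sup_{|\zeta-\zeta_1|\le1}|u(\zeta)|^k<\infty\quad\text{for all }k .$$

It is a *fit to $W$* if, in addition, almost surely

$$W(v)\le\int uv\tag{1}$$

for all compactly supported $v$ such that $q+u+v$ is a convex–monotone step function. Thus no local change improves the least squares criterion for the data $q+W$. Stationarity in $t$ refers to shifts in $\Delta\mathbb Z$ if $\Delta>0$, and to all shifts if $\Delta=0$.

**Theorem 3.1.** *For each $\Delta\ge0$ there is an almost surely unique fit $U_\Delta$ to $W$ such that $(U_\Delta,W)$ is stationary in $t$. It is a function of $W$, and $(U_\Delta,W)$ is also stationary in $x$. Furthermore, $\mathrm E\,U_\Delta(0,0)=0$ and $0<\mathrm E\,U_\Delta(0,0)^2<\infty$.*

**Proof.** See Appendix D. ■

### 3.3. Limit distribution

Fix an interior point $(x_0,t_0)$. Put $a=\partial_x^2z_0(x_0,t_0)$, $b=\partial_tz_0(x_0,t_0)$ and

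$$\omega=\Big(\frac{\sigma^2(x_0)\,b}{p(x_0)}\Big)^{2/7}\Big(\frac a2\Big)^{1/7},\qquad \alpha=\Big(\frac{2\omega}a\Big)^{1/2},\qquad \beta=\frac\omega b,\qquad \Delta=\frac\delta\beta .$$

Thus $\Delta$ is the limiting ratio of the calendar spread $b/m_n$ between adjacent expiries to the error scale $\omega n^{-2/7}$.

**Theorem 3.2.** *Under (A1)–(A3), for any listed maturities $t_n\to t_0$,*

$$\Big(n^{2/7}(\hat z-z_0),\ n^{1/7}\partial_x(\hat z-z_0)\Big)(x_0,t_n)\ \xrightarrow{d}\ \Big(\omega\,U_\Delta,\ \frac\omega\alpha\,\partial_xU_\Delta\Big)(0,0),$$

*and all moments converge. In particular,*

$$n^{4/7}\,\mathrm E\big[(\hat z-z_0)^2(x_0,t_n)\big]\to\omega^2\,\mathrm E\,U_\Delta(0,0)^2 .$$

*Moreover, for some $C$, $|\hat z-z_0|=O_P(n^{-2/7}\log^Cn)$ uniformly over the points with listed maturity in any compact subset of the interior.*

**Proof.** See Appendices A–D. ■

The estimator thus has no first-order bias. If $\delta=0$, the law of $U_0(0,0)$ involves no unknown quantity, so a consistent estimate of $\omega$ suffices for confidence intervals.

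The rate cannot be improved uniformly over $\mathcal A$. Add to $z_0$ a smooth bump of height $cn^{-2/7}$, width $n^{-1/7}$ and duration $n^{-2/7}$. For small $c$ the result lies in $\mathcal A$. Under Gaussian errors the Kullback–Leibler divergence between the two samples stays bounded, so Le Cam's two-point bound applies.

## 4. The efficiency of calendar constraints

Let $\mathbb Y(x)=x^4+\int_0^x\mathbb B$, where $\mathbb B$ is two-sided Brownian motion. Groeneboom et al. (2001a) show that there is an almost surely unique continuous $\mathbb H\ge\mathbb Y$ with convex second derivative such that $\int(\mathbb H-\mathbb Y)\,d\mathbb H'''=0$.

The variable $\mathbb H''(0)$ is the limit law of univariate convex least squares (Groeneboom et al., 2001b). For the $n/m_n$ observations of one expiry, the error scale of that law is $(m_n/n)^{2/5}(\sigma^4a/24p^2)^{1/5}$. In units of $\omega n^{-2/7}$, the single-expiry benchmark is therefore $(12\Delta^2)^{-1/5}\mathbb H''(0)$.

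**Theorem 4.1.** *For every $\Delta>0$,*

$$\mathrm E\,U_\Delta(0,0)^2<(12\Delta^2)^{-2/5}\,\mathrm E\,\mathbb H''(0)^2 .$$

*For $\Delta\le1$, the ratio of the right side to the left side is at least $c\Delta^{-4/5}$, with a universal constant $c>0$.*

**Proof.** See Appendix E. ■

The proof gives more. If $V$ is the limiting error of the single-expiry fit to the same noise, then at the origin

$$\mathrm E\,U_\Delta^2\le\mathrm E\,V^2-\tfrac35\,\mathrm E(U_\Delta-V)^2 .\tag{2}$$

So at least three fifths of the mean squared adjustment made by the calendar constraints is a gain in accuracy. When $m_n/n^{2/7}\to\infty$, Theorem 3.2 gives a faster rate than the single-expiry rate $(m_n/n)^{2/5}$.

## 5. Concluding remarks

The no-arbitrage constraints alone, without a bandwidth or penalty, yield an asymptotically unbiased surface with a universal limit law. Within that limit, the calendar constraints always pay.

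Our results do not cover splines on coarse knots, ridge penalties, boundary points, or designs in which the law of strikes and errors changes with maturity. They give no limit law for the state-price density itself. We also have no closed form for the law of $U_\Delta$.

## Appendix A. Local coordinates and noise bounds

Throughout, $n$ is large and $C,c$ are positive constants. The letter $K$ denotes a power of $\log n$. All three may change from line to line, and depend on $m_n$ only through an upper bound on $\delta_n$.

Put $L=n^{1/7}$. We pass to the coordinates $(L(x-x_0),L^2(t-t_n))$, again written $\zeta=(x,t)$. The domain becomes $I_n\times J_n$, with $|I_n|\asymp L$ and $|J_n|=L^2$. Let $d(x)$ be the distance from $x$ to the ends of $I_n$.

In Appendices A–C, $[t]$ and step functions refer to the grid $\delta_n\mathbb Z$. If $\delta_n>0$, add to each maturity an independent uniform variable on $[0,\delta_n)$. This does not affect step functions, and it makes the design points $\zeta_i$ uniform in $t$ in all cases.

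Let $F_0$ be $L^2z_0$ in the new coordinates, and let $f_0(x,t)=F_0(x,[t])$. Define $f$ from $L^2\hat z$ in the same way, and put $u=f-f_0$. A step function is *admissible* if it is convex–monotone with values in $[0,L^2]$ and slopes in $[-L,0]$.

By (A3), $\partial_x^2F_0$ and $\partial_tF_0$ are bounded away from zero and infinity. The values and slopes of $F_0$ stay at distances $cL^2$ and $cL$ from their bounds. Define the measures

$$W_n=L^{-2}\sum_i\varepsilon_i\delta_{\zeta_i},\qquad\mu_n=L^{-4}\sum_i\delta_{\zeta_i},\qquad r=W_n-u\mu_n .$$

The first-order condition for least squares is

$$r(g-f)\le0\quad\text{for all admissible }g.\tag{3}$$

For a rectangle $R=I\times J$, let $\mathcal C(R)$ consist of the convex–monotone functions $R\to[0,1]$ with slopes in $[0,1/|I|]$. Put

$$\xi_R=|R|^{-1/2}\sup_{g\in\mathcal C(R)}|W_n(g1_R)| .$$

**Lemma A.1.** *(i) If $|R|\ge c/L$, then $\mathrm E\,\xi_R^k\le C_k$ for all $k$. For a fixed square $R$, $W_n$ converges weakly in $\ell^\infty(\mathcal C(R))$ to white noise of intensity $\sigma^2(x_0)p(x_0)$, with uniformly $L_2$-continuous paths. Also, $\mu_n(gg'1_R)-p(x_0)\int_Rgg'\to0$ in probability, uniformly over $g,g'\in\mathcal C(R)$.*

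*(ii) There are a power $K_0$ of $\log n$ and an event $\Omega_n$, with $\mathrm P(\Omega_n^c)=O(n^{-k})$ for all $k$, on which the following holds. We have $\max_i|\varepsilon_i|\le K$. Every rectangle with $|R|\ge K_0L^{-4}$ satisfies $c|R|\le\mu_n(R)\le C|R|$ and*

$$|W_n(g1_R)|\le K\|g\|_\infty|R|^{1/2}\tag{4}$$

*for all $g$ that are monotone in $t$ and quasi-concave in $x$.*

**Proof.** (i) We show that $\mathcal C([0,1]^2)$ has $L_2$ bracketing entropy $O(\epsilon^{-11/6})$.

Given $g$, split time into $O(\epsilon^{-4/3})$ intervals on which $\int g\,dx$ increases by at most $\epsilon^{4/3}$. Take a time grid of mesh $\epsilon^{10/3}$. Use the bracket $[0,1]$ on the grid cells that contain an endpoint of an interval. These cells have total length $O(\epsilon^2)$.

On each remaining block, $g$ lies between its first and last slices. Their difference is nonnegative and Lipschitz, with integral at most $\epsilon^{4/3}$. So its supremum is $O(\epsilon^{2/3})$ and its $L_2$ norm is $O(\epsilon)$. Bracketing one slice uniformly within $\epsilon$ costs entropy $O(\epsilon^{-1/2})$ (Bronshtein, 1976). The total entropy is $O(\epsilon^{-4/3}(\epsilon^{-1/2}+\log(1/\epsilon)))$, as claimed.

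The bracketing integral is therefore finite. The moment bounds and weak convergence follow from van der Vaart and Wellner (1996, Theorems 2.14.2, 2.14.5 and 2.11.23), with envelope $|\varepsilon|1_R$. The claim on $\mu_n$ follows from Chebyshev's inequality on finitely many brackets.

(ii) Apply Bernstein's inequality and a union bound over the rectangles of a grid of mesh $n^{-2}$. For all rectangles this gives the bounds on $\mu_n$, together with

$$\mu_n(R)\le C|R|+KL^{-4},\qquad|W_n(R)|\le K(|R|^{1/2}+L^{-2}).$$

Suppose first that $g$ is monotone in both variables. Each level set is a staircase. Decompose it into dyadic subrectangles of $R$, of which there are $O(2^j)$ in generation $j$. Stop when their area is about $L^{-4}$. Each of the $O(\log n)$ generations contributes at most $K|R|^{1/2}$. So does the remainder, which lies in $O(L^2|R|^{1/2})$ rectangles with at most $K$ points each. Integrating over levels gives (4). See Han et al. (2019) for related bounds.

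A quasi-concave $g$ equals $\sup_{y\le x}g(y,t)+\sup_{y\ge x}g(y,t)-\sup_yg(y,t)$. Each term is monotone in both variables. ■

We work on $\Omega_n$ unless we take expectations. Every quantity whose expectation we take is bounded by $n^C(1+\sum_i|\varepsilon_i|)$, so $\Omega_n^c$ is negligible.

Partition $I_n$ into two end intervals of length $\asymp1/L$ and intervals $I$ of length $\asymp\min(1,d)$. Choose the latter so that $d$ varies by a bounded factor on the concentric double $2I$. A *cell* is a rectangle $R=I\times J$, where $J$ belongs to a partition of $J_n$ into intervals of length $\asymp1$. On $\Omega_n$ we have $\xi_R\le K$ for all cells.

Let $R^*$ be the concentric double of $R$, or of its neighbor if $I$ is an end interval. Put

$$\|v\|_R=1+\sup_R|v|+|I|\sup_R|v_x| .$$

A smooth weight $\eta$ that multiplies a step function is evaluated at $(x,[t])$.

**Lemma A.2.** *(i) Suppose $f_0+v$ is a convex–monotone step function on a cell $R$, and $|\eta|,|\eta_x|,|\eta_{xx}|,|\eta_t|\le\eta_R$ near $R$. Then*

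$$|W_n(\eta v1_R)|\le C\eta_R\,\xi_R\,\|v\|_R\,|R|^{1/2}.$$

*(ii) If $R^*$ lies in the domain, then $\|u\|_R\le C+C|R|^{-1/2}\mu_n(u^21_{R^*})^{1/2}$.*

**Proof.** (i) Writing $\eta=(\eta+\eta_R)-\eta_R$, we may assume $\eta\ge0$. Let $(x_R,t_R)$ be the lower left corner of $R$. Add

$$C\big(1+(x-x_R)/|I|\big)^2+C([t]-[t_R])$$

to $\eta v/(\eta_R\|v\|_R)$. Both the added function and the sum are bounded multiples of members of $\mathcal C(R)$.

(ii) Subtract from $f$ the $x$-tangent of $F_0$ at the center of $R$. The result $\bar f$ is convex–monotone and differs from $u$ by $O(1)$ on $R^*$, also in slope. Every subrectangle of $R^*$ of comparable size contains a design point at which $|\bar f|$ obeys the asserted bound.

Two such points, later in time and on either side, bound $\bar f$ from above near $R$. For a lower bound at $(x,t)$, take two such points to the right, at well separated abscissae $x_1<x_2$, with times $t_1<t<t_2$. Then $\bar f(x_1,t)\ge\bar f(x_1,t_1)$ and $\bar f(x_2,t)\le\bar f(x_2,t_2)$, and we extrapolate by convexity.

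Convexity now bounds the slopes. For an end interval, use its neighbor and $|u_x|\le L$. ■

## Appendix B. Rates of convergence

**Lemma B.1.** *Let $\eta$ be smooth, with $0<\eta\le1$ and $|\eta_x|+|\eta_{xx}|+|\eta_t|\le\eta$. Assume $\eta\le L^{-30}$ on the first and last rows of cells. Assume also that, wherever $\eta>L^{-30}$,*

$$|\eta_x||u_x|+(|\eta_{xx}|+|\eta_t|)|u|\le c_1\eta,\qquad|\eta_x||u|\le c_1L\eta,\tag{5}$$

*where $c_1$ is a sufficiently small constant. Then, with $\eta_R=\sup_R\eta$,*

$$\mu_n(\eta u^2)\le C+C\sum_R\eta_R(1+\xi_R^2).$$

**Proof.** Since $|u|\le L^2$ and $|u_x|\le L$, the weight $\tilde\eta=\eta+L^{-20}$ satisfies (5) everywhere. For small $\epsilon$, consider

$$f-\epsilon\tilde\eta u=(1-\epsilon\tilde\eta)f+\epsilon\tilde\eta f_0 .$$

Its second $x$-derivative is the measure $(1-\epsilon\tilde\eta)f_{xx}+\epsilon(\tilde\eta f_{0,xx}-2\eta_xu_x-\eta_{xx}u)$, which is nonnegative by (5). In the same way, the margins of $f_0$ absorb the term $\eta_tu$ in its $t$-increments and the term $\eta_xu$ in its slope. So it is admissible.

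Now (3) gives $\mu_n(\tilde\eta u^2)\le W_n(\tilde\eta u)$. The constant $L^{-20}$ and the two outer rows contribute $o(1)$ to the right side. By Lemma A.2, the rest is at most

$$C\sum_R\eta_R\xi_R\big(1+\mu_n(u^21_{R^*})^{1/2}\big)\le\tfrac12\mu_n(\eta u^2)+C\sum_R\eta_R(1+\xi_R^2).\qquad■$$

Next we show that a large error cannot be isolated. Suppose $|u(x,t)|=y\ge C$, where $t$ is at distance at least $cL^2$ from the ends of $J_n$. Then $|u(\cdot,t)|\ge cy$, with constant sign, on a nearby interval of length

$$c\max\{y/L,\ \min(d(x),\sqrt y)\}.$$

The first length comes from $|u_x|\le L$. For the second, put $l=c\min(d(x),\sqrt y)$. On $[x-l,x+l]$, the function $u(\cdot,t)$ is convex up to an error of $y/100$.

- If $u(x,t)=y$, then $u\ge y/2$ on one half of that interval.
- If $u(x,t)=-y$ and $u(x+l/2,t)\le y$, then $u\le-y/4$ on $[x,x+l/8]$.
- If $u(x,t)=-y$ and $u(x+l/2,t)>y$, then $u\ge y/2$ on $[x+l/2,x+l]$.

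By monotonicity of $f$, a positive error persists for a time $cy$ into the future, and a negative error into the past. Hence the box $Q$ with half-sides $\sqrt y$ and $y$ around $(x,t)$ satisfies

$$y^3\max\{y/L,\ \min(d(x),\sqrt y)\}\le C\mu_n(u^21_Q).\tag{6}$$

**Lemma B.2.** *Fix $\gamma>0$, and let $J'$ be the set of times at distance at least $\gamma L^2$ from the ends of $J_n$. On $\Omega_n$ we have $|u|\le H(x)$ on $I_n\times J'$, where*

$$H(x)=\begin{cases}K,&d(x)\ge KL^{1/10},\\ K\min\{L^{2/5},\ L^{1/5}\min(d(x),1)^{-1/3}\},&\text{otherwise.}\end{cases}$$

**Proof.** Both $f$ and $f_0$ are monotone in each variable. So (3) and (4) give $\mu_n(u^2)\le W_n(u)\le KL^{7/2}$. By (6), $|u|\le KL^{9/8}$ at times at least $\gamma L^2/2$ from the ends.

Suppose $|u|\le h$ on a time strip, with $L^{2/5}\le h\le KL^{9/8}$. Convexity gives $|u_x|\le C\sqrt h$ where $d\ge\sqrt h$. Take a point $(x_1,t_1)$ at least $h\log^2n$ from the ends of the strip. Let $\eta$ be a smoothed version of

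$$\exp\big(-c|x-x_1|/\sqrt h-c|t-t_1|/h\big),$$

made constant in $x$ on each component of $\{d\le\sqrt h\}$. For small $c$, Lemma B.1 applies and gives $\mu_n(\eta u^2)\le Kh^{3/2}$. So $y=|u(x_1,t_1)|$ satisfies

$$y^3\max\{y/L,\ \min(d,\sqrt y)\}\le Kh^{3/2}.\tag{7}$$

In particular $y^4\le KLh^{3/2}$, which halves $h$ as long as $h>KL^{2/5}$. Iterating gives $|u|\le KL^{2/5}$, and the strip shrinks by $o(L^2)$ in total. With this $h$, (7) gives $|u|\le KL^{1/5}\min(d,1)^{-1/3}$.

Finally, repeat the iteration on $\{d\ge1\}$, starting from $h=KL^{1/5}$. Use the same weight without flattening, and give up $\sqrt h\log^2n$ in the $x$-direction at each step. Now (7) gives $y^{7/2}\le Kh^{3/2}$, which halves $h$ until $h\le K$. The total loss in $x$ is at most $KL^{1/10}$. ■

This proves the uniform rate in Theorem 3.2. Let $H_I$ be the supremum of $H$ over $2I$. The intervals of length $\asymp1$ with $d\le KL^{1/10}$ number at most $KL^{1/10}$ and have $H_I\le KL^{1/5}$. For the $O(\log n)$ shorter ones, $H_I^2|I|^{1/2}$ is largest at $d\asymp L^{-3/5}$. Hence

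$$\sum_{I:\,d\le KL^{1/10}}H_I^2|I|^{1/2}\le KL^{1/2},\qquad\sum_IH_I^2|I|^{1/2}\le KL.\tag{8}$$

**Lemma B.3.** *For all $k$ and all $|\zeta_1|\le cL$, $\mathrm E\sup_{|\zeta-\zeta_1|\le1}(|u|+|u_x|)^k\le C_k$.*

**Proof.** Write $\varrho=|\zeta-\zeta_1|$. On a disc $\{\varrho\le cL\}$ we have $|u|+|u_x|\le K$. For a small constant $c_2$, let $A$ be the least number $\ge1/c_2$ such that $|u|\le c_2(A+\varrho)$ on the disc. Then $A\le K$. By convexity, $|u_x|\le Cc_2(A+\varrho)$ on the disc of half the radius. Take

$$\eta=(1+\varrho^2/A^2)^{-3/2}\exp\big(-\sqrt{(1+\varrho^2)/L}\,\big).$$

Its first two derivatives are at most $C\eta\big((A+\varrho)^{-1}+L^{-1/2}\big)$. So Lemma B.1 applies when $c_2$ is small, and

$$\mu_n(\eta u^2)\le CA^3\,\Xi,\qquad\Xi=\sum_R\big(1+\operatorname{dist}(R,\zeta_1)\big)^{-3}(1+\xi_R^2).$$

If $A$ exceeds a large constant, there is a point where $y=|u|\asymp A+\varrho$. On the box in (6) we then have $\eta\ge c(A/y)^3$, so $A^3y^{1/2}\le CA^3\Xi$. In either case $A\le C\Xi^2$. By Lemma A.1(i) and Minkowski's inequality, $\Xi$ has bounded moments of all orders. ■

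## Appendix C. Stationarity in maturity

Choose $\gamma$ so that $J'$ contains $[-cL^2,cL^2]$. Let $\chi(t)=\chi_0(t/L^2)^2$. Here $\chi_0\ge0$ is smooth and unimodal, equals one near zero, and has support small enough that $\chi$ lives well inside $J'$. Put

$$\chi_n(t)=\chi([t]+\delta_n)=\int\chi'(s)\,1\{[s]\le t\}\,ds .$$

The next lemma shows that (3) survives multiplication by $\chi_n$, up to a vanishing error.

**Lemma C.1.** *On $\Omega_n$, let $g$ be admissible on $I_n\times J'$ with $|g-f_0|\le H$ there, and put $w=g-f$. Then*

$$r(\chi_nw)\le KL^{-1/40}\big(1+\mu_n(\chi_nw^2)\big)^{1/2}.$$

**Proof.** *Step 1: reduction to lifts.* A *lift* at a listed time $s$ is a function

$$S=(\psi(x)-f)_+1\{t\ge s\},$$

where $\psi\le L^2$ is convex with slopes in $[-L,0]$. Then $f+S$ is admissible. Let $\Phi(s)$ be the infimum of $-r(S)$ over nonnegative combinations $S$ of lifts at $s$ with $S(\cdot,s)\ge|w(\cdot,s)|$.

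Take such combinations $S_1,S_2$ at times $s_1<s_2$. For small $\epsilon$, the function

$$f+\epsilon\big(w1_{[s_1,s_2)}+S_1+S_2\big)$$

is a convex combination of $f$, of $f+w1_{[s_1,s_2)}$, and of lifted versions of $f$. So it obeys the constraints on each slice and is nondecreasing in $t$ on each of the three time intervals. It does not decrease across $s_1$, because $w+S_1\ge0$ at $s_1$. It does not decrease across $s_2$, because $w\le S_2$ at $s_2$.

By (3), $r(w1_{[s_1,s_2)})\le\Phi(s_1)+\Phi(s_2)$. Integrating over the level sets of $\chi$,

$$r(\chi_nw)\le\int|\chi'(s)|\,\Phi([s])\,ds .\tag{9}$$

*Step 2: block lifts.* Divide $I_n$ into *blocks* $B$: two end blocks of length $KL^{1/10}$, and intervals of length $\asymp1$ between them. Take the end blocks so long that $H=K$ near all other blocks.

Let $\psi$ equal $1+f(\cdot,s)$ on $B$, continued by its tangents. The resulting lift $S_B$ has values in $[0,1]$ and equals one on $B$ at time $s$. It vanishes for $t\ge s+CH(x)$. It also vanishes at distance more than $K$ from $B$, because a second difference of $f(\cdot,s)$ with step $l$ is at least $cl^2-K$ there.

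Write $S_B=(f+S_B-f_0)-u$ and apply Lemma A.2(i) to both terms. Each cell $R=I\times J$ contributes at most $KH_I|I|^{1/2}$ to $|r(S_B)|$. At most $CH_I$ cells are involved for each $I$. By (8), $|r(S_B)|\le M_B$, where $M_B=KL^{1/2}$ for the end blocks and $M_B=K$ otherwise. Thus

$$\sum_BM_B^2\le KL .\tag{10}$$

*Step 3: chord lifts.* Divide $I_n$ into equal intervals $P_k$ of length $\rho\asymp L^{-19/20}$. Extend $f(\cdot,s)$ to the line with slope $-L$ on the left and slope $0$ on the right. Let $\kappa_k$ and $\kappa_k'$ be the increases of its slope over the concentric dilates $9P_k$ and $11P_k$. Then $\sum_k\kappa_k'\le CL$.

Let $S_k$ be the lift given by the chord over $11P_k$. It is at least $c\rho\kappa_k$ on $P_k$ at time $s$, and at most $C\rho\kappa_k'$ everywhere. It is supported in $11P_k\times[s,s+KL^{2/5}]$, where it is quasi-concave in $x$ and nonincreasing in $t$. By (4) and $|u|\le KL^{2/5}$,

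$$\sum_k|r(S_k)|\le KL\rho\,\big(\rho^{1/2}L^{1/5}+\rho L^{4/5}\big)\le KL^{-1/10}.\tag{11}$$

Choose any points $y_j\in P_j$. We claim that

$$\sup_{P_k}|w(\cdot,s)|\le C\max_{|j-k|\le4}|w(y_j,s)|+C\rho\kappa_k .\tag{12}$$

On $9P_k$, the function $f(\cdot,s)$ is within $C\rho\kappa_k$ of its tangent $\ell$ at either endpoint. So $w$ is within $C\rho\kappa_k$ of the convex function $g-\ell$. On $P_k$, that function is bounded above by its values at $y_{k\pm1}$. It is bounded below by extrapolation from $y_{k+2},y_{k+4}$ or from $y_{k-2},y_{k-4}$. For the first and last $k$, take the tangent at the outer endpoint. Then $g-\ell$ is monotone, and the single neighbor gives the upper bound. This proves (12).

Let $e_B(s)$ be the maximum of $|w(y_j,s)|$ over the $P_j$ within $5\rho$ of $B$. By (11) and (12),

$$\Phi([s])\le KL^{-1/10}+C\sum_BM_B\,e_B(s).\tag{13}$$

*Step 4: choice of the points.* Put $\tau=K_0L^{-4}/\rho$. Let $y_j$ be the abscissa of a design point that minimizes $|w|$ in $P_j\times[s,s+\tau]$. With

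$$o_s(x)=(f+g)(x,s+\tau)-(f+g)(x,s)\ge0,$$

monotonicity gives

$$w(y_j,s)^2\le C(\rho\tau)^{-1}\mu_n\big(w^21_{P_j\times[s,s+\tau]}\big)+2o_s(y_j)^2 .$$

The function $o_s$ is $2L$-Lipschitz and at most $L$. So its squared supremum over an interval of length at least $c$ is at most $CL$ times its integral there. Also, $\iint o_s\,dx\,ds\le C\tau L^3$ by telescoping.

For $|t-s|\le1$ we have $\chi'(s)^2\le CL^{-4}(\chi_n(t)+L^{-4})$. By (8), $\mu_n(w^21_{I_n\times J'})\le KL^3$. Therefore

$$\int\chi'(s)^2\sum_Be_B(s)^2\,ds\le KL^{-4}\rho^{-1}\big(1+\mu_n(\chi_nw^2)\big).$$

Insert (13) in (9), and apply the Cauchy–Schwarz inequality with (10). The resulting factor is $K(L^3\cdot L^{-4}\rho^{-1})^{1/2}\le KL^{-1/40}$. ■

Let $\nu=\nu_n$ be a bounded sequence of shifts, taken in $\delta_n\mathbb Z$ if $\delta_n>0$. Add $\pm\nu$ to all maturities, modulo $L^2$, and keep the strikes and errors. By (A1), this yields two new samples with the law of the original one.

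Let $u^\pm(x,t)$ be the error of the fit to the new sample, evaluated at $(x,t\pm\nu)$. Away from the ends of $J_n$, the triple $(u^\pm,W_n,\mu_n)$ has the law of $(u,W_n,\mu_n)$ shifted by $\pm\nu$.

**Lemma C.2.** *$\mathrm E\,\mu_n\big(\chi_n(u^+-u)^2\big)\to0$.*

**Proof.** Work on the intersection of the three events $\Omega_n$. The functions $f^\pm=f_0(\cdot,\cdot\pm\nu)+u^\pm$ are admissible on $I_n\times J'$. Put

$$e=\tfrac12\big(F_0(\cdot,\cdot+\nu)+F_0(\cdot,\cdot-\nu)\big)-F_0 .$$

By (A3), $e=O(L^{-2})$, $e_x=O(L^{-3})$ and $e_{xx},e_t=O(L^{-4})$. Let $\vartheta=CL^{-4}$ with $C$ large, and let $v=(u^++u^-)/2$. Then

$$g=f_0+(1-\vartheta)v=(1-\vartheta)\,\frac{f^++f^-}2+\vartheta\Big(f_0-\frac{1-\vartheta}\vartheta\,e\Big)$$

is a convex combination of admissible functions on $I_n\times J'$. Put $w=g-f=(1-\vartheta)v-u$, and define the weighted criterion

$$\mathcal H_\chi(h)=W_n(\chi_nh)-\tfrac12\mu_n(\chi_nh^2).$$

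By Lemma C.1,

$$\mathcal H_\chi(u+w)=\mathcal H_\chi(u)+r(\chi_nw)-\tfrac12\mu_n(\chi_nw^2)\le\mathcal H_\chi(u)-\tfrac14\mu_n(\chi_nw^2)+o(1).$$

By concavity and $\mathcal H_\chi(0)=0$,

$$\mathcal H_\chi(u+w)\ge(1-\vartheta)\Big[\tfrac12\mathcal H_\chi(u^+)+\tfrac12\mathcal H_\chi(u^-)+\tfrac18\mu_n\big(\chi_n(u^+-u^-)^2\big)\Big].$$

The equality in law gives $\mathrm E\,\mathcal H_\chi(u^\pm)=\mathrm E\,\mathcal H_{\chi(\cdot\mp\nu)}(u)$. Since $\mathcal H$ is linear in the weight,

$$\mathrm E\,\mu_n(\chi_nw^2)+\mathrm E\,\mu_n\big(\chi_n(u^+-u^-)^2\big)\le C\,|\mathrm E\,\mathcal H_{\tilde\chi}(u)|+o(1),$$

where $\tilde\chi=\chi-\frac{1-\vartheta}2\big(\chi(\cdot+\nu)+\chi(\cdot-\nu)\big)$. This weight and its derivative are $O(L^{-4})$. Lemma A.2(i) and (8) therefore give $|\mathcal H_{\tilde\chi}(u)|\le KL^{-4}L^3\to0$.

It remains to write $u^+-u=w+\vartheta v+(u^+-u^-)/2$ and to note that $\vartheta^2\mu_n(\chi_nv^2)\le KL^{-5}$. ■

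## Appendix D. Proofs of Theorems 3.1 and 3.2

Divide $x$, $t$ and $u$ by $\alpha$, $\beta$ and $\omega$. Subtract the $x$-tangent of $F_0$ at the origin from all surfaces. We have

$$\omega=a\alpha^2/2=b\beta=\sigma(x_0)\big(p(x_0)\alpha\beta\big)^{-1/2}.$$

Hence $f_0\to q$ almost everywhere. After multiplying (3) by a constant, $W_n$ tends to standard white noise and $\mu_n$ to Lebesgue measure.

We now write $f_n,u_n,[t]_n,\Delta_n$ for the finite-sample objects, so that $\Delta_n\to\Delta$. For limit fields we write $f=q+u$ and $r(v)=W(v)-\int uv$.

### D.1. The convex–monotone envelope

For a function $h$ on the plane or on a rectangle, define

$$\Gamma h(x_1,t_1)=\sup\{\ell(x_1):\ \ell\text{ affine},\ \ell(x)\le h(x,t)\text{ for all }x\text{ and all }t\ge t_1\}.$$

This is the largest convex–monotone minorant of $h$. It is a step function if $h$ is one.

**Lemma D.1.** *Suppose $|h-q|\le A+|\zeta-\zeta_1|^{1/2}$ with $A\ge1$. Then $|\Gamma h-q|(\zeta_1)\le CA$. If the domain contains the square of radius $CA$ about $\zeta_1$, the constraints outside that square may be dropped in computing $\Gamma h(\zeta_1)$. In particular, $\Gamma h(\zeta_1)=h(\zeta_1)$ if $h$ is convex–monotone on the square.*

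**Proof.** After subtracting a tangent, $q=(x-x_1)^2+[t]-[t_1]$. A constant $-CA$ satisfies all the constraints.

Consider any $\ell$ with $\ell(x_1)\ge-CA$ that satisfies the constraints at $(x_1,t_1)$ and $(x_1\pm\sqrt A,t_1)$. Then $\ell(x_1)\le A$, and the slope of $\ell$ is $O(\sqrt A)$. Hence $\ell(x)\le\frac12(x-x_1)^2+CA$. This lies below $h(x,t)$ whenever $t\ge t_1$ and $(x,t)$ is outside a square of radius $CA$. ■

### D.2. Every subsequential limit is a stationary fit

Bounded families of convex–monotone functions are relatively compact in $L_{2,\mathrm{loc}}$. By Lemmas A.1 and B.3, every subsequence has a further subsequence along which $(u_n,W_n)$ converges in law to a pair $(u,W)$. By Fatou's lemma, $u$ is feasible.

Lemma C.2 and the uniform convergence of $\mu_n$ show that $u_n^+-u_n\to0$ in $L_{2,\mathrm{loc}}$ in probability. Since $(u_n^+,W_n)$ is distributed as a shift of $(u_n,W_n)$, the pair $(u,W)$ is stationary in $t$.

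To prove (1), pass to an almost surely convergent representation (van der Vaart and Wellner, 1996, Theorem 1.10.4). By monotonicity and convexity, $f_n(\cdot,t)\to f(\cdot,t)$ locally uniformly at each continuity time of $f$. All but countably many times are continuity times.

Let $g=f+v$ be a convex–monotone step function, with $v$ supported in $[-N,N]^2$. Put $g^{(n)}(x,t)=g(x,t\Delta/\Delta_n)$ if $\Delta>0$, and $g^{(n)}(x,t)=g(x,[t]_n)$ if $\Delta=0$. Take a smooth cutoff $\varphi(x)\in[0,1]$ that equals one on $[-N,N]$. Take continuity times $t_1<-N-\Delta$ and $t_2>N+\Delta$. Define

$$h_n=f_n+\varphi\,(g^{(n)}-f_n)\,1\{[t_1]_n\le[t]_n\le[t_2]_n\}.$$

Then $h_n(\cdot,t)\to g(\cdot,t)$ locally uniformly for almost every $t$. Also, $h_n-f_n\to0$ uniformly at $t_1$ and $t_2$. So $h_n(x,t)\le h_n(x,t')+o(1)$, uniformly in $x$ and $t\le t'$.

Compute $\Gamma h_n$ on a large centered square $2Q$. On this square, $|h_n-q|\le A+|\zeta|^{1/2}$ for large $n$, with $A$ independent of $Q$. If $Q$ is large enough, Lemma D.1 gives $\Gamma h_n=f_n$ near the boundary of $Q$.

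Let $g_n$ equal $\Gamma h_n$ on $Q$ and $f_n$ elsewhere. It is a convex–monotone step function. On $Q$, its values and slopes differ from those of $f_0$ by $O(1)$, so it is admissible. The convex envelope in $x$ is a contraction in the uniform norm. Hence $g_n-f_n\to v$ boundedly and almost everywhere. Passing to the limit in (3) gives (1).

### D.3. A gluing inequality

Let $\Delta'=\Delta$ if $\Delta>0$, and $\Delta'=1$ otherwise. Let $\mathbb S=\mathbb R\times[0,\Delta')$. For integers $N$, let $\varphi_N(x)$ be a cutoff that equals one on $[-N,N]$ and falls to zero over a unit length, with a fixed smooth profile.

**Lemma D.2.** *Let $u$ be a fit to $W$ and let $u'$ be feasible, with $(u,u',W)$ stationary in $t$. Put $w=u'-u$. Then*

$$\mathrm E\,r(\varphi_Nw1_{\mathbb S})\le\epsilon_N,\qquad\sup_N\epsilon_N<\infty .$$

*If $\mathrm E\int_{\mathbb S}w^2<\infty$, then $\epsilon_N\to0$.*

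**Proof.** Put

$$A(\zeta_1)=\sup_\zeta\big(1+|u(\zeta)|+|u'(\zeta)|-|\zeta-\zeta_1|^{1/2}\big).$$

By feasibility and a union bound, $A(\zeta_1)$ has moments of all orders, uniformly in $\zeta_1$. Moreover, $A(\zeta)\le A(\zeta_1)+|\zeta-\zeta_1|^{1/2}$.

Let $h=f+\varphi_Nw$ and $e=\Gamma h-h$. The function $h$ is nondecreasing in $t$, and it is convex in $x$ except near $x=\pm N$. By Lemma D.1, $e1_{\mathbb S}$ is supported within distance $CA(\pm N,0)$ of the points $(\pm N,0)$.

Write $e=(\Gamma h-q)-(u+\varphi_Nw)$. As in Lemma A.2(i), on each unit cell $R$ in the support, $e1_{\mathbb S}$ is a combination of members of $\mathcal C(R)$. The coefficients are at most $CA(\pm N,0)$. Hence $r(e1_{\mathbb S})$ has a second moment bounded in $N$. We take $\epsilon_N=\mathrm E|r(e1_{\mathbb S})|$.

Fix $N$. Let $\mathbb S_k=\mathbb R\times[0,k\Delta')$ and

$$v_k=\Gamma(f+\varphi_Nw1_{\mathbb S_k})-f .$$

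By Lemma D.1, $v_k$ has compact support. It equals $(\varphi_Nw+e)1_{\mathbb S_k}$ except within distance $C(N+A)$ of the points $(0,0)$ and $(0,k\Delta')$, with $A$ evaluated at these points. By stationarity and the same cellwise bound, the discrepancy contributes $O_P(1)$ to $r$ as $k\to\infty$. So (1) gives

$$r\big((\varphi_Nw+e)1_{\mathbb S_k}\big)\le O_P(1).$$

The left side is a sum of $k$ terms of an integrable stationary sequence. By the ergodic theorem their mean is nonpositive. This proves the first claim.

Now suppose $\mathrm E\int_{\mathbb S}w^2<\infty$. On each fixed window about $x=\pm N$, the norm of $w$ in $L_2(\mathbb S)$ tends to zero in probability. The Lipschitz constants of $w$ in $x$ are tight there. So the supremum of $|w(\cdot,t)|$ over the window tends to zero in $L_2(dt)$, in probability.

Because $h$ is monotone in $t$, $\Gamma h$ is its convex envelope slice by slice. Lemma D.1 then gives

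$$|e(x,t)|\le2\sup_{|x'-x|\le CA(x,t)}|w(x',t)| .$$

Hence $\|e1_{\mathbb S}\|_2\to0$ in probability. The modulus of continuity of $W$ has the same law on all these windows. So $r(e1_{\mathbb S})\to0$ in probability, and also in mean by the moment bound. ■

### D.4. Conclusion

*Existence.* A stationary fit exists by Appendix D.2, because every $\Delta\ge0$ arises from some design.

*Uniqueness.* Let $u$ and $u'$ be two stationary fits, realized so as to be conditionally independent given $W$. Then $(u,u',W)$ is stationary in $t$. Apply Lemma D.2 in both directions and add. The noise cancels, leaving

$$\mathrm E\int_{\mathbb S}\varphi_N\,(u'-u)^2\le\epsilon_N+\epsilon_N' .$$

The right side is bounded, so $\mathrm E\int_{\mathbb S}(u'-u)^2<\infty$. Then the right side tends to zero, so $u=u'$.

Conditionally independent copies that coincide are a function of $W$, which we call $U=U_\Delta$. An $x$-shift of $(U,W)$ is again a stationary fit, so $(U,W)$ is stationary in $x$.

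*Mean and variance.* Let $v$ be a feasible field such that $(v,U,W)$ is stationary in both variables. The functional $\varphi\mapsto\mathrm E\,W(\varphi v1_{\mathbb S})$ is a translation-invariant distribution on the line. It therefore equals $\lambda(v)\Delta'\int\varphi$ for a constant $\lambda(v)$. Divide the bound of Lemma D.2 by $N$ and let $N\to\infty$. With fields evaluated at the origin, this gives

$$\lambda(v)-\lambda(U)\le\mathrm E\,[U(v-U)].\tag{14}$$

Taking $v=U\pm1$ yields $\mathrm E\,U=0$. If $\mathrm E\,U^2=0$, then $U\equiv0$. In that case (1) applies to small smooth step perturbations of either sign and forces $W$ to vanish on them, which is impossible. This proves Theorem 3.1.

*Convergence.* By uniqueness, the whole sequence $u_n$ converges in law to $U$. If $\Delta=0$, stationarity shows that $t=0$ is almost surely a continuity time. If $\Delta>0$, we may evaluate at $t=\Delta/2$ instead. Thus the slice $f_n(\cdot,0)$ converges locally uniformly, in law.

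By stationarity in $x$, the limiting slice is almost surely differentiable at zero. So the derivatives converge jointly with the values. Lemma B.3 gives convergence of moments. Undoing the scaling proves Theorem 3.2. ■

## Appendix E. Proof of Theorem 4.1

Fix $\Delta>0$. We may assume $\mathrm E\,\mathbb H''(0)^2<\infty$. The process $W_0(v)=W(v(x)1_{\mathbb S})/\Delta$ is white noise on the line with intensity $1/\Delta$.

Rescale $\mathbb H''(x)-12x^2$ to the data $x^2+W_0$. This gives a process $V$ with $x^2+V$ convex and

$$V(0)\overset d=(12\Delta^2)^{-1/5}\mathbb H''(0).$$

By the uniqueness of $\mathbb H$, $V$ is a function of $W_0$ that commutes with translations.

For compactly supported $v$ with $\mathbb H''+v$ convex, two integrations by parts give

$$\int v\,(d\mathbb Y'-\mathbb H''dx)=\int(\mathbb Y-\mathbb H)\,d(\mathbb H'''+v')\le0 .$$

So $V$ satisfies the one-dimensional version of (1).

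*Optimality.* Let $v$ be a translation-equivariant function of $W$ on the line, with $x^2+v$ convex and $\mathrm E\,v(0)^2<\infty$. Define $\lambda(v)$ as before, and put

$$\mathcal E(v)=\lambda(v)-\tfrac12\mathrm E\,v^2 .$$

By convexity, the local suprema of $|v|$ and $|V|$ have finite second moments. By the Borel–Cantelli lemma they are $o(|x|^{1/2})$, so Lemma D.1 applies in one dimension.

Let the integer translates of $\varphi$ form a smooth partition of unity. Test $V$ against the convex envelope of

$$x^2+V+\sum_{j<k}\varphi(\cdot-j)\,(v-V).$$

The corrections near $0$ and $k$ contribute $O_P(1)$. As in Lemma D.2, the ergodic theorem gives (14) with $V$ in place of $U$. Equivalently,

$$\mathcal E(v)\le\mathcal E(V)-\tfrac12\mathrm E(v-V)^2 .\tag{15}$$

This applies in particular to $v=U(\cdot,0)$. Likewise, (14) shows that $U$ maximizes $\mathcal E$ among stationary feasible fields.

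*Dilation.* For $\theta>0$, the process $W^\theta(v)=\theta^{-1/2}W(v(\cdot/\theta,\cdot))$ is again standard white noise. For a field $v=v[W]$, put

$$v^\theta(x,t)=\theta^2\,v[W^\theta](x/\theta,t).$$

Then $x^2+v^\theta$ is convex, and a change of variables gives

$$\mathcal E(v^\theta)=\theta^{3/2}\lambda(v)-\tfrac12\theta^4\,\mathrm E\,v^2 .$$

For $V$, every $\theta>0$ is allowed in (15). So the derivative at $\theta=1$ vanishes. This gives $\lambda(V)=\frac43\mathrm E\,V^2$ and $\mathcal E(V)=\frac56\mathrm E\,V^2$.

For $U$, the identity

$$[t]+\theta^2U=\theta^2([t]+U)+(1-\theta^2)[t]$$

shows that every $\theta\le1$ preserves the calendar constraint. So the derivative at $\theta=1$ is nonnegative, which gives $\mathcal E(U)\ge\frac56\mathrm E\,U^2$. Together with (15),

$$\tfrac56\mathrm E\,U^2\le\tfrac56\mathrm E\,V^2-\tfrac12\mathrm E(U-V)^2,$$

which is (2).

*Strictness.* Suppose $U(0,0)=V(0)$ almost surely. Then $U(0,0)$ and $U(0,\Delta)$ are functions of the noise on disjoint slabs, so they are i.i.d. The calendar constraint gives $U(0,0)-U(0,\Delta)\le\Delta$. Hence $V(0)$ is bounded, and by stationarity $|V|\le M$ everywhere for a constant $M$.

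The perturbation $v=(M+1-x^2-V)_+$ preserves convexity. Its support and total variation are bounded by constants, and $\int v\ge c$. Optimality gives $W_0(v)\le\int Vv\le C$.

For any $N$, with positive probability the primitive of $W_0$ stays within distance one of the line $Nx$ on the bounded interval containing that support. On this event $W_0(v)\ge cN-C$, a contradiction for large $N$. So $\mathrm E(U-V)^2>0$.

Finally, the constants in Lemma B.3 depend on the spacing only through an upper bound. Applying the lemma to one fixed model gives $\sup_{\Delta\le1}\mathrm E\,U_\Delta(0,0)^2<\infty$. This proves the bound on the ratio. ■

## References

Aït-Sahalia, Y., Duarte, J., 2003. Nonparametric option pricing under shape restrictions. J. Econometrics 116, 9–47.

Al-Ghattas, O., 2026. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

Bronshtein, E.M., 1976. ε-entropy of convex sets and functions. Siberian Math. J. 17, 393–398.

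Carr, P., Madan, D.B., 2005. A note on sufficient conditions for no arbitrage. Finance Res. Lett. 2, 125–130.

Cheng, Z., Zhang, Z., 2026. On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.

Davis, M., Hobson, D.G., 2007. The range of traded option prices. Math. Finance 17, 1–14.

Derrick, G.H., 1964. Comments on nonlinear wave equations as models for elementary particles. J. Math. Phys. 5, 1252–1254.

Dümbgen, L., Freitag, S., Jongbloed, G., 2004. Consistency of concave regression with an application to current-status data. Math. Methods Statist. 13, 69–81.

Fengler, M.R., Hin, L.-Y., 2015. Semi-nonparametric estimation of the call-option price surface under strike and time-to-expiry no-arbitrage constraints. J. Econometrics 184, 242–261.

Groeneboom, P., Jongbloed, G., Wellner, J.A., 2001a. A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$. Ann. Statist. 29, 1620–1652.

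Groeneboom, P., Jongbloed, G., Wellner, J.A., 2001b. Estimation of a convex function: characterizations and asymptotic theory. Ann. Statist. 29, 1653–1698.

Han, Q., Wang, T., Chatterjee, S., Samworth, R.J., 2019. Isotonic regression in general dimensions. Ann. Statist. 47, 2440–2471.

Han, Q., Zhang, C.-H., 2020. Limit distribution theory for block estimators in multiple isotonic regression. Ann. Statist. 48, 3251–3282.

Peng, J., 2026. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

Pfister, C.-E., 1981. On the symmetry of the Gibbs states in two dimensional lattice systems. Comm. Math. Phys. 79, 181–188.

Seijo, E., Sen, B., 2011. Nonparametric least squares estimation of a multivariate convex regression function. Ann. Statist. 39, 1633–1657.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

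Wang, X., 2026. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

Yatchew, A., Härdle, W., 2006. Nonparametric state price density estimation using constrained least squares and the bootstrap. J. Econometrics 133, 579–599.
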